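# Rigidity of the determinantal structure of the overlaps for bi-unitarily invariant ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the induced Ginibre unitary ensemble, the eigenvalue correlation functions weighted by a diagonal overlap are determinantal. We determine how far this property extends. Consider an invertible bi-unitarily invariant random matrix of size $N\ge3$ whose joint eigenvalue density is almost everywhere positive when all eigenvalues lie in a given annulus, and zero otherwise. We prove that the weighted correlation functions are determinantal, with some measurable kernel, if and only if the matrix is, up to scaling and inversion, an induced Ginibre, induced spherical or induced truncated unitary matrix.

For Pólya ensembles in this class with all moments finite, we also bound the number of determinants needed to write the weighted $N$-point function. It is finite exactly when $M(s+1)/M(s)$ is rational, where $M$ is the Mellin transform of the weight. It equals the degree of this rational function if the zeros are real and no pole differs from a zero by an integer. For the potential $|z|^{2\beta}-2\alpha\log|z|$, the number is $1/\beta$ when $1/\beta$ is an integer, and infinite otherwise.

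## 1. Introduction

The overlaps between left and right eigenvectors measure the sensitivity of the spectrum of a non-normal matrix. Chalker and Mehlig [7] found that, in the Ginibre unitary ensemble, the mean diagonal overlap given the spectrum is a product over the eigenvalues. Bourgade and Dubach [4] strengthened this to an identity in law. Akemann, Tribe, Tsareas and Zaboronski [1] deduced from the product formula that the correlation functions weighted by an overlap are determinantal, and computed the kernel.

Noda [15] extended this structure to the induced Ginibre ensemble and obtained new scaling limits. Dubach [9, 10] found product formulas for spherical and truncated unitary matrices, and the induced spherical kernel was computed in [16]. For products of Ginibre matrices, Burda, Spisak and Vivo [6] treated small sizes and the macroscopic limit. Formulas for the overlaps of general bi-unitarily invariant ensembles at large $N$ appear in [2, 5, 17].

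Section 4 of [15] suggests that the finite $N$ derivation is robust for radially symmetric potentials, and names the spherical and truncated unitary ensembles as examples. There are many further candidates. Kieburg and Kösters [13] found an infinite-dimensional family of bi-unitarily invariant matrices, now called Pólya ensembles [11], whose eigenvalues form determinantal Coulomb gases with radial potentials.

In this paper we prove that the known examples are the only ones.

* For each $N\geq 3$, under a support assumption on the eigenvalue density, the weighted correlation functions of a bi-unitarily invariant ensemble are determinantal only for the three classical families and their inverses (Theorem 3.2). We do not assume that the kernel is Hermitian, polynomial or continuous, or that the unweighted eigenvalues are determinantal.
* For Pólya ensembles with the same support assumption and all moments finite, even a finite sum of determinants with finite-rank kernels is impossible unless a ratio of Mellin transforms is rational. In the rational case we find the exact number of determinants, under a condition on the zeros and poles (Theorem 3.4). Every value in $\{1,2,\dots,\infty\}$ occurs, already for $N=3$.

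We know of no earlier converse or lower bound of this kind. The main tool is a system of first-order differential equations that replaces the product formula for general bi-unitarily invariant ensembles (Theorem 3.1).

Several ingredients are borrowed. The recursion along the Schur form is due to Chalker and Mehlig. The comparison of the Schur and QR decompositions underlies the work of Dedieu and Shub [8] and of Kieburg and Kösters [13]. We also use the classical rank criterion for Löwner's divided-difference matrices [14], and a version of the irreducibility criterion for hypergeometric equations [3].

#### Organization of this paper

Section 2 introduces the ensembles and the weighted correlation functions, and Section 3 states the results. The differential equations are derived in Section 4. The classification is proved in Section 5 and the lower bounds in Section 6.

## 2. Preliminaries

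### 2.1. Bi-unitarily invariant ensembles

Throughout, $X$ is an almost surely invertible complex $N\times N$ random matrix such that $UXV$ has the law of $X$ for all fixed unitary $U,V$. The matrix itself need not have a density. Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $X^*X$. Given $\sigma$, the matrix $X$ is distributed as $U\operatorname{diag}(\sqrt\sigma)V$ with independent Haar unitaries $U,V$. We write
$$dA(z)=\frac{d^2z}{\pi},\qquad \Delta_n(z_1,\dots,z_n)=\prod_{i<j}(z_i-z_j),\qquad a_j=|z_j|^2 .$$

**Assumption (A).** The eigenvalues of $X$ have a joint density. There is an open interval $I\subset(0,\infty)$ such that this density is positive a.e. on $\Omega^N$ and zero elsewhere, where $\Omega=\{z:|z|^2\in I\}$.

For instance, every ensemble with an a.e. positive matrix density satisfies (A) with $I=(0,\infty)$.

We call $X$ a *Pólya ensemble* with weight $\omega$ if its $N$-point correlation function is
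$$\rho_N(z_1,\dots,z_N)=|\Delta_N(z)|^2\prod_{j=1}^N\omega(a_j).\tag{2.1}$$
The normalization is absorbed in $\omega$ and omitted in examples. By [13, Theorem 3.5], (2.1) holds if $\sigma$ has density proportional to
$$\Delta_N(\sigma)\det\big((\sigma_k\partial_{\sigma_k})^{j-1}\omega(\sigma_k)\big)_{j,k=1}^N,\tag{2.2}$$
where $\omega$ is smooth and $(1+a)^{N-1}(a\partial_a)^j\omega$ is integrable for $j<N$. For a product of independent ensembles of this form, the Mellin transforms of the weights multiply [11, Corollary 2.6]. If $X$ has weight $\omega$, then $X^{-1}$ has weight $a^{-N-1}\omega(1/a)$.

The three classical weights, with $\alpha>-1$, are as follows; see [11, Examples 2.4].

**(a) Induced Ginibre.** Here $\omega(a)=a^\alpha e^{-a}$, realized by the matrix density $\det(X^*X)^\alpha e^{-\operatorname{Tr}X^*X}$. We put $p(a)=1$.

**(b) Induced spherical.** Here $\omega(a)=a^\alpha(1+a)^{-\gamma-1}$ with $\gamma>\alpha+N-1$, realized by the matrix density $\det(X^*X)^\alpha\det(1+X^*X)^{-N-\gamma}$. We put $p(a)=(1+a)/\sqrt\gamma$.

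**(c) Induced truncated unitary (Jacobi).** Here $\omega(a)=a^\alpha(1-a)^{\gamma-1}\mathbf 1_{a<1}$. We allow every real $\gamma>0$ for which such an ensemble exists, and put $p(a)=(1-a)/\sqrt\gamma$.

We call $X$ *classical* if $cX$ or $cX^{-1}$ has one of these weights for some $c>0$.

### 2.2. Overlaps

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $X$. The diagonal overlap $\mathcal O_{i,i}\ge1$ is the product of the squared norms of the bi-orthogonal left and right eigenvectors of $\lambda_i$. Equivalently, it is the squared Hilbert–Schmidt norm of the spectral projection. As in [1, 15], let $D_{1,1}^{(N,k)}$ be the density, with respect to $dA^{\otimes k}$, of
$$\mathbf E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\mathcal O_{i_1,i_1}\,\delta_{(\lambda_{i_1},\dots,\lambda_{i_k})}.$$
It vanishes for $k>N$. Under (A), it is positive a.e. on $\Omega^k$ for $k\le N$.

We say that *the overlaps of $X$ are determinantal* if, for a.e. $z_1\in\Omega$, we have $D_{1,1}^{(N,1)}(z_1)<\infty$ and there is a measurable kernel $K(\cdot,\cdot|z_1):\Omega^2\to\mathbb C$ such that
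$$D_{1,1}^{(N,k)}(z_1,\dots,z_k)=D_{1,1}^{(N,1)}(z_1)\det_{2\le i,j\le k}K(z_i,z_j|z_1)\quad\text{a.e., for all }k\ge2.\tag{2.3}$$

The *determinantal rank* $\mathfrak r(z_1)$ is the least $r$ for which
$$D_{1,1}^{(N,N)}(z_1,\dots,z_N)=\sum_{m=1}^r c_m\det_{2\le i,j\le N}K_m(z_i,z_j)\quad\text{a.e.}\tag{2.4}$$
with $c_m\in\mathbb C$ and $K_m(z,w)=\sum_{l=1}^{N-1}f_{m,l}(z)g_{m,l}(w)$. The functions $f_{m,l},g_{m,l}$ are arbitrary measurable functions, and all these data may depend on $z_1$. If there is no such representation, $\mathfrak r(z_1)=\infty$. The results of [1, 15, 16] give $\mathfrak r=1$ for the ensembles treated there.

### 2.3. Rank of a function of two variables

The *rank* of a measurable function $F(u,v)$ is the least $r$ such that $F=\sum_{i\le r}f_i(u)g_i(v)$ a.e. We use three elementary facts.

* A representation is minimal if and only if both families $(f_i)$ and $(g_i)$ are linearly independent.
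* The rank is at most $r$ if and only if $\det(F(u_i,v_j))_{i,j\le r+1}=0$ a.e.
* In a minimal representation, each $f_i$ is a linear combination of generic slices $F(\cdot,v)$, and likewise for each $g_i$.

The last two follow by bordering a nonzero minor of maximal size.

## 3. Main results

Put $b_l=|z_1-z_l|^2$ and $\vartheta_j=a_j\,\partial/\partial a_j$. The first result is our substitute for the Chalker–Mehlig formula.

**Theorem 3.1.** *Let $N\ge3$, and suppose that the eigenvalues of $X$ have a joint density. There are locally integrable functions $G_S(a_1,\dots,a_N)$ on $(0,\infty)^N$, indexed by $S\subset\{2,\dots,N\}$, such that, with $H=G_\emptyset$,*
$$\rho_N=|\Delta_N(z)|^2H,\qquad D_{1,1}^{(N,N)}=|\Delta_{N-1}(z_2,\dots,z_N)|^2\,W,\qquad W=\sum_SG_S\prod_{l\in\{2,\dots,N\}\setminus S}b_l .\tag{3.1}$$
*The function $H$ is symmetric, and the family $(G_S)$ is equivariant under permutations of $2,\dots,N$. The function $G_{\{2\}}\geq0$ is symmetric in $a_1,a_2$ and, up to a null set, is positive exactly where $H$ is. In the sense of distributions on $(0,\infty)^N$,*
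$$(\vartheta_1-\vartheta_2)G_{\{2\}}=(a_2-a_1)H,\tag{3.2}$$
$$(\vartheta_j-\vartheta_k)G_S=(a_k-a_1)G_{S\setminus\{k\}}-(a_j-a_1)G_{S\setminus\{j\}}\qquad(j,k\in S).\tag{3.3}$$

The next result is the converse to the determinantal formulas of [1, 15, 16].

**Theorem 3.2.** *Let $N\ge3$, and let $X$ satisfy (A). The overlaps of $X$ are determinantal if and only if $X$ is classical. In cases (a), (b) and (c),*
$$\mathbf E[\mathcal O_{1,1}\mid \lambda_1=z_1,\dots,\lambda_N=z_N]=\prod_{l=2}^N\Big(1+\frac{p(a_1)p(a_l)}{|z_1-z_l|^2}\Big).\tag{3.4}$$

The new part is necessity. Formula (3.4) is known from [7, 9, 10, 15, 16] for the parameters considered there.

**Remark 3.3.** None of the hypotheses can simply be dropped.

* For $N=2$ only one point remains after fixing $z_1$, so (2.3) holds whenever $D_{1,1}^{(2,1)}$ is finite.
* A mixture of a truncated unitary ensemble and an inverse one violates (A). Its overlaps are determinantal, because $|z_1|$ reveals the component.
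* Multiplying the Ginibre density by $\prod_je^{h(\lambda_j)}$, with $h$ bounded, preserves the product formula. In general it destroys bi-unitary invariance.

We next measure the failure of (2.3). For a Pólya ensemble, put
$$M(s)=\int_0^\infty a^{s-1}\omega(a)\,da,\qquad R(s)=\frac{M(s+1)}{M(s)}.$$
The degree of a rational function in lowest terms is the larger of the degrees of its numerator and denominator.

**Theorem 3.4.** *Let $N\ge3$, and let $X$ be a Pólya ensemble satisfying (A), with $\mathbf E\|X\|^n<\infty$ for all $n\in\mathbb N$. The following hold for a.e. $z_1\in\Omega$.*

**(i)** *If $R$ is not rational, then $\mathfrak r(z_1)=\infty$. In fact, (2.4) is impossible with kernels of any finite rank.*

**(ii)** *If $R$ is rational of degree $d$, then $\mathfrak r(z_1)\le d$.*

**(iii)** *If, in addition to (ii), the zeros of $R$ are real and no pole differs from a zero by an integer, then $\mathfrak r(z_1)=d$.*

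**Corollary 3.5.** *For every $N\ge3$ and a.e. $z_1$, the following hold.*

1. *A product of $m$ independent induced Ginibre matrices has $\mathfrak r(z_1)=m$.*
2. *For $\alpha>-1$ and $\beta>0$, the Pólya ensemble with potential $|z|^{2\beta}-2\alpha\log|z|$, that is, with $\omega(a)=a^\alpha e^{-a^\beta}$, has*
$$\mathfrak r(z_1)=\begin{cases}1/\beta&\text{if }1/\beta\in\mathbb N,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* In the first case, $R(s)=\prod_{i=1}^m(s+\alpha_i)$. In the second, (2.2) is the Muttalib–Borodin density, proportional to $\Delta_N(\sigma)\Delta_N(\sigma^\beta)\prod_j\omega(\sigma_j)\ge0$. So the ensemble exists and has all moments, and
$$R(s)=\frac{\Gamma((s+\alpha+1)/\beta)}{\Gamma((s+\alpha)/\beta)}\sim(s/\beta)^{1/\beta}\qquad(s\to\infty).$$
This can be rational only if $1/\beta$ is an integer. In that case it is a polynomial of degree $1/\beta$ with real zeros. ∎

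Thus an arbitrarily small change of the exponent in the potential of [15] keeps the eigenvalues determinantal, while the determinantal rank jumps from $1$ to $\infty$.

## 4. Finite $N$-expansion: Proof of Theorem 3.1

### 4.1. A measure on triangular matrices

For an invertible upper triangular matrix $T$, write $z_j=T_{jj}$. Take the triangular factor in the QR decomposition of $X$, and multiply its rows by independent uniform phases. Call the result $T^{\mathrm{QR}}$, and put
$$\nu(dT)=\prod_{j=1}^Na_j^{-(N-j)}\;\mathbf P(T^{\mathrm{QR}}\in dT).$$
We write $\nu_\sigma$ for this measure when $\sigma$ is deterministic. In general, $\nu$ is the average of $\nu_\sigma$ over the law of $\sigma$.

The spectrum of $X$ is a.s. simple, since the discriminant of $U\operatorname{diag}(\sqrt\sigma)V$ is a nonzero real-analytic function of $(U,V)$. Each ordering of the eigenvalues gives a Schur form $T^{\mathrm{Schur}}$, unique up to conjugation by diagonal unitaries.

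**Lemma 4.1.** *If $\Phi\ge0$ is measurable and invariant under such conjugations, then*
$$\mathbf E\sum_{\mathrm{orderings}}\Phi(T^{\mathrm{Schur}})=\int\Phi(T)\,|\Delta_N(z)|^2\,\nu(dT).\tag{4.1}$$
*If $X$ has a density $g$, then $\nu$ is a constant multiple of $g(T)\,dT$.*

*Proof.* Up to constants, the Jacobians of the QR and Schur decompositions are $\prod_ja_j^{N-j}$ and $|\Delta_N(z)|^2$. For laws with a density, this gives the last assertion, and (4.1) up to a factor depending only on $N$. The factor is $1$, because both sides equal $N!$ for the Ginibre ensemble and $\Phi=1$.

For continuous $\Phi$ and deterministic $\sigma$, both sides of (4.1) are continuous in $\sigma$ by dominated convergence. They agree after integration against any compactly supported density in $\sigma$, so they agree for every $\sigma$. This is an equality of measures, and we average it over $\sigma$. ∎

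Suppose now that the eigenvalues have a density. The image of $\nu$ under $T\mapsto z$ is invariant under rotation of each coordinate, so it does not charge $\{\Delta_N=0\}$. By (4.1), it has a symmetric, locally integrable density $H(a)$, and $\rho_N=|\Delta_N|^2H$.

**Lemma 4.2.** *Two bi-unitarily invariant ensembles with the same eigenvalue density have the same law.*

*Proof.* For ensembles with matrix densities, this is [13, Theorem 3.1]. In general, let $X,X'$ have the same eigenvalue density. Their QR diagonals then have the same law, with density $H\prod_ja_j^{N-j}$.

Let $Z=U_1T_1$ be the QR decomposition of an independent bi-unitarily invariant matrix with a density. The matrix $XU_1=U_2T_2$ is a copy of $X$ independent of $Z$, and $XZ=U_2T_2T_1$. Hence the QR diagonals of $XZ$ and $X'Z$ have the same law, and by (4.1) so do their eigenvalues. Both products have densities, so they have the same law. Now let the singular values of $Z$ tend to $1$. ∎

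The next bound is the reason why Theorem 3.1 needs no moment assumption.

**Lemma 4.3.** *If $N\ge3$ and $\mathcal K\subset(0,\infty)^N$ is compact, then*
$$\sup_\sigma\ \nu_\sigma(a\in\mathcal K)\prod_{i=1}^{N-1}(1+\sigma_i)<\infty.$$

*Proof.* For $T^{\mathrm{QR}}$, the product $a_1\cdots a_k$ is the $k$-th leading principal minor of $X^*X$. The Gelfand–Naimark formula [12] (see also [13, Section 2.4]) states that, for deterministic $\sigma$,
$$\mathbf E\prod_ja_j^{s_j-(N-j)}=\prod_{k=1}^{N-1}k!\ \frac{\det(\sigma_i^{s_j})}{\Delta_N(s)\Delta_N(\sigma)}.$$
Put $\Pi_k=\sigma_1\cdots\sigma_k$, $\Pi_0=1$ and $\ell=\log(\sigma_1/\sigma_N)$. Letting $s\to0$ and using $\log t\le(1+\log t)(1-1/t)$ for $t\ge1$, we find that the total mass of $\nu_\sigma$ is
$$\prod_{i<j}\frac{\log\sigma_i-\log\sigma_j}{\sigma_i-\sigma_j}\le\frac{(1+\ell)^{N^2}}{\Pi_1\cdots\Pi_{N-1}}.$$

If $\nu_\sigma(a\in\mathcal K)>0$, then $\Pi_N=\prod_ja_j$ is bounded below in terms of $\mathcal K$. For $1\le k<N$,
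$$\log\Pi_k-\frac kN\log\Pi_N=\frac1N\sum_{i\le k<j}\log\frac{\sigma_i}{\sigma_j}\ge\frac\ell N,$$
so $\Pi_k\ge ce^{\ell/N}$. Also, $\prod_{i<N}(1+\sigma_i)\le2^N\max_{0\le k<N}\Pi_k$. Since $N\geq3$, at least one factor of $\Pi_1\cdots\Pi_{N-1}$ remains after cancelling this maximum. The quantity in the lemma is therefore at most $C(1+\ell)^{N^2}e^{-\ell/N}$. ∎

### 4.2. Reduction to smooth densities

The adjugate $\operatorname{adj}(z_1-T)$ equals $\prod_{l\ge2}(z_1-z_l)$ times the spectral projection of $z_1$. Let $W(z)$ be the density of the image of $\|\operatorname{adj}(z_1-T)\|_{\mathrm{HS}}^2\,\nu(dT)$ under $T\mapsto z$. Then (4.1) gives $D_{1,1}^{(N,N)}=|\Delta_{N-1}|^2W$. In particular, $W$ is symmetric in $z_2,\dots,z_N$. It is locally integrable on $(\mathbb C\setminus\{0\})^N$ by Lemma 4.3, because
$$\|\operatorname{adj}(z_1-T)\|_{\mathrm{HS}}^2\le N\prod_{i<N}(|z_1|+\sqrt{\sigma_i})^2.$$

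With $\theta_l=\arg(z_l/z_1)$, we have $b_l=a_1+a_l-2\sqrt{a_1a_l}\cos\theta_l$. With respect to $d\theta_l/2\pi$, the pair $(b_l,1)$ has the dual pair
$$\chi_l^0=-\frac{\cos\theta_l}{\sqrt{a_1a_l}},\qquad\chi_l^1=1+\frac{(a_1+a_l)\cos\theta_l}{\sqrt{a_1a_l}}.\tag{4.2}$$
Define $G_S$ as the average of $W\prod_{l\notin S}\chi_l^0\prod_{l\in S}\chi_l^1$ over all the arguments. Here and below, $l\notin S$ ranges over $\{2,\dots,N\}\setminus S$. Equivariance is immediate.

We must prove the expansion of $W$, the identity $G_\emptyset=H$, the symmetry of $G_{\{2\}}$, equations (3.2) and (3.3), and the statement
$$G_{\{2\}}\text{ is the density of the image of }|T_{12}|^2\,\nu(dT).\tag{4.3}$$
The positivity assertion follows from (4.3). Indeed, $(X^*X)_{12}=\bar z_1T^{\mathrm{QR}}_{12}$ is a.s. nonzero unless all $\sigma_i$ coincide, and that event is null because the eigenvalues have a density.

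After pairing with a test function, each of these identities reads $\int\Xi\,d\nu=0$. Here $\Xi(T)$ is a fixed continuous function which vanishes unless $a$ lies in a compact set, and $|\Xi|\le C\prod_{i<N}(1+\sigma_i)$.

Suppose the identity holds for all smooth invariant densities with compact support in $\mathrm{GL}_N(\mathbb C)$. Then the continuous function $\sigma\mapsto\int\Xi\,d\nu_\sigma$ vanishes identically. Lemma 4.3 allows us to average it over any law of $\sigma$. We may therefore assume that $\nu=g(T)\prod_{i\le j}dA(T_{ij})$, with $g$ smooth, invariant and compactly supported in $\mathrm{GL}_N(\mathbb C)$.

### 4.3. Completion of the proof

*The expansion.* Let $T_k$ be the top left $k\times k$ block of $T$, and let $t_k$ be the part of the $k$-th column above the diagonal. Only the first row $v_k$ of $\operatorname{adj}(z_1-T_k)$ is nonzero, and
$$v_1=1,\qquad v_k=\big((z_1-z_k)v_{k-1},\ v_{k-1}t_k\big).\tag{4.4}$$
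Let $W_k=\int|v_k|^2g$, where we integrate over all off-diagonal entries of $T$. Then $W_1=H$, $W_N=W$, and
$$W_k=b_kW_{k-1}+\int|v_{k-1}t_k|^2g.\tag{4.5}$$
Multiplying rows $k,\dots,N$ of $T$ by phases preserves $g$, $v_{k-1}$ and $t_k$. So neither $W_{k-1}$ nor the last integral depends on the arguments of $z_k,\dots,z_N$.

In particular, as a function of $\arg z_N$, $W$ lies in the span of $b_N$ and $1$. By symmetry, the same holds for each $l\ge2$. Since $W$ is also invariant under a common rotation of all $z_j$, the expansion (3.1) follows from (4.2). By (4.5), the coefficient of $b_{k+1}\cdots b_N$ in $W$ is $W_k$. The cases $k=1,2$ give $G_\emptyset=H$ and (4.3).

*The first equation.* The operator $\vartheta_j-\vartheta_k$ annihilates $a_ja_k$ and maps $a_j+a_k$ to $a_j-a_k$. Hence, for a continuous function $c$ that vanishes when its first argument is large,
$$(\vartheta_j-\vartheta_k)\int_0^\infty\tau\,c(a_j+a_k+\tau,a_ja_k)\,d\tau=(a_k-a_j)\int_0^\infty c(a_j+a_k+\tau,a_ja_k)\,d\tau.\tag{4.6}$$

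Replace $T_2$ by an arbitrary invertible $2\times2$ matrix $B$, and integrate $g$ over the other off-diagonal entries. The result is bi-unitarily invariant in $B$, so it has the form $c(\operatorname{Tr}B^*B,\det B^*B)$. With $(j,k)=(1,2)$ and $\tau=|T_{12}|^2$, the two integrals in (4.6) are $G_{\{2\}}$ and $H$. This proves (3.2) and the symmetry of $G_{\{2\}}$.

*The second equation.* By equivariance we may take $(j,k)=(N-1,N)$. Write
$$T=\begin{pmatrix}T_{N-2}&Y\\0&B\end{pmatrix},\qquad B=\begin{pmatrix}z_j&t\\0&z_k\end{pmatrix},\qquad J=\operatorname{adj}(z_1-B),\qquad v=v_{N-2}.$$
Then $|v_N|^2=b_jb_k|v|^2+|vYJ|^2$. For an arbitrary invertible $B$, let
$$C(B)=\int Y^*v^*vY\,g,$$
integrated over $Y$ and the off-diagonal entries of $T_{N-2}$. Invariance of $g$ and the substitution $Y\mapsto YV$ give $C(UBV)=V^*C(B)V$ for $U,V\in\mathrm U(2)$.

It follows that $C(B)$ is diagonal when $B$ is diagonal. If $B$ has distinct singular values, we therefore have
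$$C(B)=c_0+c_1B^*B,$$
where $c_0,c_1$ are continuous scalar functions of $(\operatorname{Tr}B^*B,\det B^*B)$. They also depend on $z_1,\dots,z_{N-2}$. For our triangular $B$, this applies for every $t$ when $a_j\ne a_k$.

With $\tau=|t|^2$, direct computation gives
$$\|J\|_{\mathrm{HS}}^2=b_j+b_k+\tau,\qquad\|BJ\|_{\mathrm{HS}}^2=a_jb_k+a_kb_j+a_1\tau.$$
Put $C_i=\int_0^\infty c_i\,d\tau$. Integrating $\operatorname{Tr}(J^*C(B)J)$ over $t$ yields
$$W=b_jb_kW_{N-2}+b_kP_j+b_jP_k+P_{jk},$$
where
$$P_j=C_0+a_jC_1,\qquad P_k=C_0+a_kC_1,\qquad P_{jk}=\int_0^\infty\tau(c_0+a_1c_1)\,d\tau.$$
These coefficients do not depend on the arguments of $z_j,z_k$. By (4.6),
$$(\vartheta_j-\vartheta_k)P_{jk}=(a_k-a_j)(C_0+a_1C_1)=(a_k-a_1)P_j-(a_j-a_1)P_k.$$
Comparing coefficients of products of the remaining $b_l$ gives (3.3) for $a_j\ne a_k$. The functions $G_S$ are smooth here, so (3.3) holds everywhere. This proves Theorem 3.1. ∎

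## 5. Classification: Proof of Theorem 3.2

### 5.1. From an arbitrary kernel to a product

Write $z=\xi+i\eta$ and $a=|z|^2$, and similarly for $z'$.

**Lemma 5.1.** *Let $w(z,z')=\sum_{i,j\in\{0,1\}}w_{ij}(a,a')\,\xi^i\xi'^j$ on $\Omega^2$, with $w_{11}\ne0$ a.e. Then*
$$\operatorname{rank}\big(|z-z'|^2w\big)\ge\operatorname{rank}w+3.$$

*Proof.* We have $|z-z'|^2w=E-2\eta\eta'w$, where $E=(a+a'-2\xi\xi')w$. The first term is even in each of $\eta,\eta'$ and the second is odd in each, so their ranks add. It remains to show that $\operatorname{rank}E\ge3$.

Suppose that $E=f_1(z)g_1(z')+f_2(z)g_2(z')$. By Section 2.3, we may take the factors to be polynomials in $\xi$ or $\xi'$ at fixed modulus. For a.e. $(a,a')$, the equality is then an identity of nonzero polynomials in $(\xi,\xi')$.

Choose $r_1\ne r_2$ and $r_1'\ne r_2'$ in $I$ such that this holds for all four pairs $(a,a')=(r_i,r_j')$. Define rational maps into the projective line by
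$$\phi_i(\xi)=[f_1:f_2](r_i,\xi),\qquad\psi_j(\xi')=[-g_2:g_1](r_j',\xi').$$
Since $E$ vanishes when $2\xi\xi'=a+a'$, we have
$$\phi_i(\xi)=\psi_j\Big(\frac{r_i+r_j'}{2\xi}\Big)\qquad(i,j=1,2).$$
Using these four identities in turn gives $\phi_1(\xi)=\phi_1(\mu\xi)$, where
$$\mu=\frac{(r_1+r_2')(r_2+r_1')}{(r_1+r_1')(r_2+r_2')}>0.$$
The numerator minus the denominator is $(r_1-r_2)(r_1'-r_2')$, so $\mu\ne1$. Hence $\phi_1$ is constant, and $\psi_1$ is the same constant. Then $E$ vanishes identically at $(r_1,r_1')$, a contradiction. ∎

**Lemma 5.2.** *Under (A) and (2.3), for a.e. $(z_1,z_4,\dots,z_N)$ the function $(z_2,z_3)\mapsto D_{1,1}^{(N,N)}$ has rank at most $4$.*

*Proof.* Put $n=N-1$. Evaluate $K(\cdot,\cdot|z_1)$ on the $n-2$ points $z_4,\dots,z_N$ and ten further generic points $y_1,\dots,y_{10}$. The resulting matrix $\mathsf K$ has nonzero principal minors of every order up to $n$. Its larger principal minors vanish.

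Take the Schur complement with respect to any $n-1$ indices, and divide each row by its diagonal entry. The resulting matrix $\mathsf M$ has unit diagonal, and its principal minors of orders $2$ and $3$ vanish. Order $2$ gives $\mathsf M_{ij}\mathsf M_{ji}=1$. Order $3$ then gives $c+c^{-1}=2$ for $c=\mathsf M_{ij}\mathsf M_{jk}\mathsf M_{ki}$. Thus $\mathsf M_{ij}=\mathsf M_{ik}\mathsf M_{kj}$. So $\mathsf M$ has rank one, and $\mathsf K$ has rank $n$.

Consequently, the Schur complement with respect to $z_4,\dots,z_N$ has entries $u_i^{\,t}u_j'$ with $u_i,u_j'\in\mathbb C^2$. Its principal $2\times2$ minors are $\det(u_i,u_j)\det(u_i',u_j')$, and these form a matrix of rank at most $4$. For $i\ne j$, they equal $D_{1,1}^{(N,N)}(z_1,y_i,y_j,z_4,\dots,z_N)$ up to a common nonzero factor. The $5\times5$ minor with $i\le5<j$ therefore vanishes. ∎

Assume that the overlaps are determinantal. As a function of $(z_2,z_3)$, $D_{1,1}^{(N,N)}$ equals $|z_2-z_3|^2W$ times a.e. nonzero functions of one variable. After rotating $z_1$ to the positive axis, (3.1) shows that $W$ has the form required in Lemma 5.1. Its coefficient $w_{11}$ is nonzero a.e., because $H>0$ is the leading coefficient in (3.1).

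The two lemmas show that $W$ has rank one in $(z_2,z_3)$, and by symmetry in each pair among $z_2,\dots,z_N$. So all mixed second differences of $\log W$ in these variables vanish a.e. Comparing with a generic base point, one coordinate at a time, and using symmetry, we obtain
$$W=\prod_{l=2}^Nw_{z_1}(z_l)\quad\text{a.e. on }\Omega^N.$$

Applying (4.2) in each variable gives
$$G_S=\prod_{l\notin S}w^0(a_1,a_l)\prod_{l\in S}w^1(a_1,a_l)$$
for some functions $w^0,w^1$. In particular, $H$ has rank one in $(a_2,a_3)$. As $H$ is symmetric in all $N$ variables, it has rank one in every pair, and so $H=\prod_j\omega(a_j)$. Moreover, $G_{\{2\}}/H$ depends only on $(a_1,a_2)$, and $HG_{\{2,3\}}=G_{\{2\}}G_{\{3\}}$. Thus, for $a_1\in I$,
$$G_{\{2\}}=f(a_1,a_2)\prod_{l\ge3}\omega(a_l),\qquad G_{\{2,3\}}=\frac{f(a_1,a_2)f(a_1,a_3)}{\omega(a_1)}\prod_{l\ge4}\omega(a_l).\tag{5.1}$$
By Theorem 3.1, $f$ is symmetric, and $\omega$ and $f$ are locally integrable. They are positive a.e. on $I$ and $I^2$ respectively, and zero elsewhere.

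### 5.2. Identification of the weight

Put $h(x,a)=(a-x)\omega(x)\omega(a)$. Equation (3.2) becomes
$$(\vartheta_x-\vartheta_a)f=h.\tag{5.2}$$
Equation (3.3) has no derivative in $a_1$, so it holds for a.e. fixed $a_1=x$. For $S=\{2,3\}$, it follows from (5.1) that
$$(\vartheta_af+h)(x,\cdot)\otimes f(x,\cdot)=f(x,\cdot)\otimes(\vartheta_af+h)(x,\cdot).$$
Hence, for a.e. $x\in I$, there is a real number $\kappa(x)$ such that
$$\vartheta_af(x,a)=\kappa(x)f(x,a)-h(x,a)\tag{5.3}$$
as distributions in $a\in(0,\infty)$. In particular, $f(x,\cdot)$ is locally absolutely continuous on all of $(0,\infty)$.

Set $\kappa=0$ off $I$. Pairing (5.3) with nonnegative test functions in $a$ shows that $\kappa$ is measurable and that $|\kappa(x)|f(x,a)$ is locally integrable. So (5.3) also holds as an identity of distributions in $(x,a)$.

Since $f$ is symmetric and $h$ is antisymmetric, exchanging the variables gives $\vartheta_xf=\kappa(a)f+h$. Combining this with (5.2) and (5.3), we find
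$$h(x,a)=\big(\kappa(x)-\kappa(a)\big)f(x,a),\qquad\vartheta_af=\kappa(a)f.\tag{5.4}$$
The first identity gives $\kappa(x)>\kappa(a)$ for a.e. $x<a$ in $I$, so $\kappa$ is essentially bounded on compact subsets of $I$. The second identity and the symmetry of $f$ then give
$$f(x,a)=\varphi(x)\varphi(a)\ \text{ on }I^2,\qquad\varphi(a)=\exp\int^a\kappa(y)\frac{dy}y,$$
for a suitable constant of integration.

Put $p=\varphi/\omega$. The first identity in (5.4) now reads
$$\kappa(x)-\kappa(a)=\frac{a-x}{p(x)p(a)}.$$
Summing cyclically over three points gives
$$(a-x)p(y)+(y-a)p(x)+(x-y)p(a)=0\quad\text{a.e.}$$
After modification on null sets, $p$ is therefore a positive affine function on $I$, and $\kappa'=-p^{-2}$.

Suppose that $I$ has an endpoint in $(0,\infty)$. Then $\varphi\to0$ there, because $f(x,\cdot)$ is continuous and vanishes off $I$. This is impossible if $\kappa$ stays bounded, so $p$ vanishes at that endpoint. Hence $I=\{a>0:p(a)>0\}$.

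After rescaling $X$, five cases remain. Integrating $\kappa'=-p^{-2}$ gives $\omega=\varphi/p$ up to a constant factor, with some $\alpha\in\mathbb R$ and $\gamma>0$:

| $p(a)$ | $I$ | $\omega(a)$ |
|---|---|---|
| $1$ | $(0,\infty)$ | $a^\alpha e^{-a}$ |
| $(1+a)/\sqrt\gamma$ | $(0,\infty)$ | $a^\alpha(1+a)^{-\gamma-1}$ |
| $(1-a)/\sqrt\gamma$ | $(0,1)$ | $a^\alpha(1-a)^{\gamma-1}$ |
| $a$ | $(0,\infty)$ | $a^{-\alpha-N-1}e^{-1/a}$ |
| $(a-1)/\sqrt\gamma$ | $(1,\infty)$ | $a^{-\alpha-N-1}(1-1/a)^{\gamma-1}$ |

Integrability of (2.1) forces $\alpha>-1$, and $\gamma>\alpha+N-1$ in the second row. These are the weights (a), (b), (c) and those of the inverses of (a) and (c). Thus $X$ is classical.

### 5.3. Sufficiency

Scaling and inversion preserve the eigenvectors and transform (2.3) by a change of variables. It is therefore enough to treat (a), (b) and (c).

In cases (a) and (b), Lemma 4.2 shows that $X$ has the matrix density given in Section 2.1. We follow [7] and [9, Section 2], and condition the Schur form on its diagonal and on $T_{k-1}$. In case (a), $t_k$ is a standard Gaussian vector. In case (b), we use
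$$\det(1+T_k^*T_k)=\det(1+T_{k-1}^*T_{k-1})\big(1+a_k+t_k^*(1+T_{k-1}T_{k-1}^*)^{-1}t_k\big).$$
Integrating out the columns from the right shows that
$$t_k=(1+a_k)^{1/2}(1+T_{k-1}T_{k-1}^*)^{1/2}y,$$
where $y\in\mathbb C^{k-1}$ has density proportional to $(1+|y|^2)^{-\gamma-k}$. Its covariance is $\gamma^{-1}$ times the identity.

Since $v_{k-1}T_{k-1}=z_1v_{k-1}$, in both cases the conditional mean of $|v_{k-1}t_k|^2$ is $p(a_1)p(a_k)|v_{k-1}|^2$. Now (4.4) gives (3.4).

In case (c), $\|X\|\le1$ a.s. Otherwise $U\operatorname{diag}(\sqrt\sigma)V$, with $U,V$ near the identity, would have an eigenvalue outside the closed unit disk. Also, $R(s)=(s+\alpha)/(s+\alpha+\gamma)$ has degree one. We apply Proposition 6.2 below, whose proof does not use this section. There $q_{u_1}$ has Mellin transform $(1-x)M(s)/(s+\alpha+\gamma)$, so $q_{u_1}(a)=p(x)p(a)\omega(a)$. This gives (3.4).

In all three cases, $D_{1,1}^{(N,N)}(z_1,\cdot)$ is proportional to $|\Delta_{N-1}|^2\prod_{l\ge2}w(z_l)$, with $0\le w(z)\le C(1+a)\omega(a)$. This function is integrable. The orthogonal polynomials of $w$ then give (2.3) in the standard way. This completes the proof of Theorem 3.2. ∎

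## 6. Lower bounds: Proof of Theorem 3.4

Throughout this section, $X$ satisfies the hypotheses of Theorem 3.4, and $x=|z_1|^2\in I$. The number $R(s)$ is the mean of the probability density proportional to $a^{s-1}\omega(a)$. It therefore increases strictly to $a_*=\sup I$ as $s\to\infty$.

### 6.1. Solution of the differential equations

By the definition of $G_S$ and the moment assumption, $|G_S|\prod_ja_j^{s_j-1}$ is integrable when all $s_j\ge2N$. We may therefore take Mellin transforms in (3.2) and (3.3), using smooth cutoffs in the variables $\log a_j$. The operator $\vartheta_j$ becomes multiplication by $-s_j$.

Since $H=\prod_j\omega(a_j)$, equation (3.2) gives $G_{\{2\}}=f(a_1,a_2)\prod_{l\ge3}\omega(a_l)$, where
$$\iint f(x,a)\,x^{t-1}a^{s-1}\,dx\,da=M(t)M(s)\frac{R(t)-R(s)}{t-s}.\tag{6.1}$$
On the half-line where $s>2N$ and $R(s)>x$, define
$$F_x(s)=\frac{x^{-s}}{R(s)-x}\int_0^xy^{s-1}\big(R(s)-y\big)\omega(y)\,dy>0.\tag{6.2}$$
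For $2N<t<s$, the Mellin transform in $x$ of $M(s)x^{-s}$ times this integral equals the right side of (6.1). Hence, for a.e. $x$,
$$\int f(x,a)a^{s-1}\,da=M(s)(R(s)-x)F_x(s).$$

Let $\widehat G_S$ be the Mellin transform of $G_S$ in $a_2,\dots,a_N$ at fixed $a_1=x$. For nonempty $S$ and a.e. $x$,
$$\widehat G_S=(-1)^{|S|-1}F_x[s_l:l\in S]\ \prod_{l\in S}(R(s_l)-x)\prod_{l=2}^NM(s_l),\tag{6.3}$$
where square brackets denote divided differences. We have just proved this for $|S|=1$. Inductively, (3.3) becomes
$$(s_k-s_j)\widehat G_S=(R(s_k)-x)\widehat G_{S\setminus\{k\}}-(R(s_j)-x)\widehat G_{S\setminus\{j\}},$$
which is the recursion defining divided differences.

### 6.2. The non-rational case

We recall the classical criterion.

**Lemma 6.1.** *An analytic function $F$ on an interval is rational of degree at most $r$ if and only if $F[s,t]=(F(s)-F(t))/(s-t)$ has rank at most $r$. Consequently, an analytic pointwise limit of such functions is again rational of degree at most $r$.*

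*Proof.* If $F=P/Q$ has degree at most $r$, then $Q(s)Q(t)F[s,t]$ is a polynomial of degree less than $r$ in $s$. Conversely, a nontrivial relation $\sum_{i=0}^r\gamma_iF[s,t_i]=0$, with distinct $t_i$, gives
$$F(s)=\sum_i\frac{\gamma_iF(t_i)}{s-t_i}\Big/\sum_i\frac{\gamma_i}{s-t_i}.$$
The vanishing of minors is preserved by pointwise limits. ∎

*Proof of Theorem 3.4 (i).* Suppose that (2.4) holds with finite-rank kernels for a non-null set of $z_1$. Fix a generic $z_1$ in this set. By the Cauchy–Binet formula, the functions
$$z_2\longmapsto W\prod_{l\ge3}|z_2-z_l|^2$$
lie in one finite-dimensional space for a.e. $(z_3,\dots,z_N)$.

These functions are trigonometric polynomials of degree $2$ in each $\arg z_l$, $l\geq4$. Their Fourier coefficients are linear combinations of finitely many generic values, so they lie in the same space. The coefficient of $\prod_{l\ge4}e^{2i\arg z_l}$ is
$$(\bar z_1\bar z_2)^{N-3}a_4\cdots a_N\,|z_2-z_3|^2\big(b_2b_3H+b_3G_{\{2\}}+b_2G_{\{3\}}+G_{\{2,3\}}\big).$$
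By Lemma 5.1, the expression in parentheses has finite rank in $(z_2,z_3)$. Its first three terms have rank one, so $G_{\{2,3\}}$ has finite rank in $(a_2,a_3)$.

By (6.3), $G_{\{2,3\}}$ depends on $a_4,\dots,a_N$ only through the factor $\prod_{l\ge4}\omega(a_l)$, and $F_x[s,t]$ has finite rank. Thus $F_x$ is rational.

For some $r$, the set of $x\in I$ for which $F_x$ is rational of degree at most $r$ is therefore non-null. Choose a non-isolated point $x$ of this set which is a Lebesgue point of $\omega$. By (6.2), $\partial_xF_x(s)$ exists there, is analytic in $s$, and satisfies
$$(R(s)-x)\big(x\,\partial_xF_x(s)+sF_x(s)-\omega(x)\big)=xF_x(s).\tag{6.4}$$
The derivative is a pointwise limit of difference quotients that are rational of degree at most $2r$. It is therefore rational, by Lemma 6.1. Since $F_x>0$, equation (6.4) shows that $R$ is rational. This proves (i). ∎

### 6.3. The rational case: a representation

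Write $R=P/Q$ in lowest terms, with $P$ monic. Since $R$ increases to $a_*$, we have $\deg P=d\ge\deg Q$. The coefficient of $s^d$ in $Q$ is $\varepsilon=1/a_*$, which is zero if $a_*=\infty$.

For all but finitely many $x\in(0,a_*)$, the polynomial $P-xQ$ has $d$ simple roots $u_1,\dots,u_d$. For $Q(u)\ne0$, put
$$q_u(a)=a^{-u}\int_a^\infty y^{u-1}\big(y-R(u)\big)\omega(y)\,dy.\tag{6.5}$$
For large $s$, its Mellin transform is $M(s)(R(s)-R(u))/(s-u)$.

The polynomials $(P-xQ)/(s-u_i)$ form a basis of the polynomials of degree less than $d$. So for every polynomial $\pi$ of degree less than $d$, there is a continuous function $e_\pi$ with Mellin transform $\pi M/Q$. The functions $q_{u_1},\dots,q_{u_d}$ form a basis of the space of all $e_\pi$. Note that
$$e_{Q-\varepsilon P}(a)=(1-\varepsilon a)\omega(a)\quad\text{a.e.}\tag{6.6}$$

**Proposition 6.2.** *For a.e. $x\in I$,*
$$W=\sum_{i=1}^dc_i\prod_{l=2}^Nw_i(z_l),\qquad w_i(z)=|z-z_1|^2\omega(|z|^2)+q_{u_i}(|z|^2),\qquad c_i=\frac{q_{u_i}(x)}{R'(u_i)},\tag{6.7}$$
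*and $\sum_ic_i=\omega(x)$.*

*Proof.* Put
$$\mathcal B(t,s)=\frac{P(t)Q(s)-P(s)Q(t)}{t-s},\qquad L_x(s)=e_{\mathcal B(\cdot,s)}(x).$$
Then $L_x$ is a polynomial in $s$ of degree less than $d$, and (6.1) gives
$$F_x(s)=\frac{L_x(s)}{P(s)-xQ(s)}.$$
Comparing Mellin transforms shows that $L_x(u)=Q(u)q_u(x)$. Hence $F_x(s)=\sum_ic_i/(s-u_i)$, with $c_i$ as in (6.7).

The coefficient of $s^{d-1}$ in $\mathcal B(t,s)$ is $Q(t)-\varepsilon P(t)$, and the leading coefficient of $P-xQ$ is $1-\varepsilon x$. By (6.6), $\sum_ic_i=\lim_{s\to\infty}sF_x(s)=\omega(x)$.

Inserting the partial fractions in (6.3) gives
$$G_S=\sum_ic_i\prod_{l\in S}q_{u_i}(a_l)\prod_{l\notin S}\omega(a_l).$$
This also holds for $S=\emptyset$, by the value of $\sum_ic_i$. Summing over $S$ in (3.1) proves (6.7). ∎

Each function $|\Delta_{N-1}|^2\prod_lw_i(z_l)$ is the determinant of the kernel $w_i(z)\sum_{k=0}^{N-2}(z\bar w)^k$. This proves Theorem 3.4 (ii).

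### 6.4. The rational case: optimality

We now assume the hypotheses of (iii). The function $e=e_1$, corresponding to the constant polynomial $1$, satisfies $Q(-\vartheta)e=\omega$ and $P(-\vartheta)e=a\omega$ as distributions. Hence
$$\big(P(-\vartheta)-aQ(-\vartheta)\big)e=0.$$
This ordinary differential equation has no singular point in $(0,a_*)$. So every $e_\pi=\pi(-\vartheta)e$ is real-analytic there. By (6.5), every $e_\pi$ vanishes on $(a_*,\infty)$.

**Lemma 6.3.** *For a.e. $x\in I$, all the coefficients $c_i$ are nonzero.*

*Proof.* The product $\prod_iL_x(u_i)=\prod_iQ(u_i)q_{u_i}(x)$ is symmetric in the roots of $P-xQ$, so it is analytic in $x\in(0,a_*)$. It suffices to show that it is nonzero for small $x$.

The zeros of $P$ are real. So as $x\to0$, each root $u$ of $P-xQ$ stays bounded, and $\operatorname{Im}u=O(x^{1/d})$. We have
$$x^uq_u(x)=\int_x^\infty y^{u-1}(y-x)\omega(y)\,dy.$$
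For small $x$, the bound $|\operatorname{Im}u\cdot\log y|\le\pi/3$ holds on $[x,1/x]$. The real part of the integral over this interval is then at least half the integral of the modulus. Restricting to a fixed compact subinterval of $I$ bounds it below by a positive constant.

The integral over $(1/x,\infty)$ tends to zero, because $\omega$ has all moments. Hence $q_u(x)\ne0$ for small $x$. ∎

**Lemma 6.4.** *The functions $w_1,\dots,w_d$ on $\Omega$ are linearly independent over $\mathbb C[z,\bar z]$.*

*Proof.* We first show that the $q_{u_i}$ are independent over $\mathbb C[a]$. After division by a power of $a$, a nontrivial relation on $I$ takes the form
$$\sum_{j=0}^ma^je_{\pi_j}(a)=0,\qquad\deg\pi_j<d,\quad\pi_0\ne0.$$
It extends to $(0,a_*)$ by analyticity, and it is trivial beyond $a_*$. Take its Mellin transform and multiply by $Q(s)\cdots Q(s+m)/M(s)$. This gives
$$\sum_{j=0}^m\pi_j(s+j)\prod_{0\le i<j}P(s+i)\prod_{j<i\le m}Q(s+i)=0.$$
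So $P(s)$ divides $\pi_0(s)Q(s+1)\cdots Q(s+m)$. By hypothesis, $P(s)$ is coprime to every $Q(s+i)$. Thus $P$ divides $\pi_0$, which contradicts $\deg\pi_0<d$.

Separating Fourier modes in $\arg z$ now shows that the $q_{u_i}(|z|^2)$ are independent over $\mathbb C[z,\bar z]$.

By (6.6), $\omega=(1-\varepsilon a)^{-1}\sum_j\gamma_jq_{u_j}$ for some constants $\gamma_j$. So the $w_i$ are obtained from the $q_{u_j}$ by a matrix of rational functions of $(z,\bar z)$, with determinant
$$1+\frac{|z-z_1|^2}{1-\varepsilon|z|^2}\sum_j\gamma_j.$$
This equals $1$ at $z=z_1$, so the matrix is invertible over the field of rational functions. ∎

*Proof of Theorem 3.4 (iii).* Put $n=N-1$. We compute the rank of $D_{1,1}^{(N,N)}$ as a function of the two variables $z_2$ and $z'=(z_3,\dots,z_N)$. Write
$$\prod_{l\ge3}(z_2-z_l)=\sum_{j=0}^{n-1}E_j(z')z_2^j,$$
so that the $E_j$ are signed elementary symmetric polynomials. By (6.7),
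$$D_{1,1}^{(N,N)}=|\Delta_{N-2}(z')|^2\sum_{i=1}^d\sum_{j,k=0}^{n-1}c_i\Big[z_2^j\bar z_2^k\,w_i(z_2)\Big]\Big[E_j(z')\overline{E_k(z')}\prod_{l\ge3}w_i(z_l)\Big].$$

The $dn^2$ functions in the first bracket are linearly independent by Lemma 6.4. So are those in the second bracket. To see this, fix generic $z_4,\dots,z_N$ in a linear relation and apply Lemma 6.4 in $z_3$, which separates the indices $i$. Then use the linear independence of the polynomials $E_j\overline{E_k}$. By Lemma 6.3, the rank is therefore exactly $dn^2$.

On the other hand, each determinant in (2.4) equals $\det(f_{m,l}(z_j))\det(g_{m,l}(z_j))$. As a function of $z_2$, it lies in the span of the $n^2$ products $f_{m,l}\,g_{m,l'}$. Thus (2.4) implies $dn^2\le rn^2$, that is, $r\ge d$. Together with (ii), this completes the proof of Theorem 3.4. ∎

## 7. Concluding remarks

Among bi-unitarily invariant ensembles of size $N\ge3$ satisfying (A), the determinantal structure of [15] extends to the induced spherical and truncated unitary ensembles, to inverses and rescalings, and to nothing else. For Pólya ensembles in this class with all moments finite, the ratio $M(s+1)/M(s)$ decides whether finitely many determinants suffice.

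Two questions remain open here. First, when $R$ is rational but violates the hypothesis of Theorem 3.4 (iii), we have not determined the exact rank. This happens for products of truncated unitary matrices with integer parameters. Second, all our statements concern a fixed size $N$. They do not exclude that a single determinant reappears in a scaling limit, and Proposition 6.2 gives a starting point for deciding when it does.

## References

[1] G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, On the determinantal structure of conditional overlaps for the complex Ginibre ensemble, Random Matrices Theory Appl. 9 (2020), 2050015.

[2] S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, Squared eigenvalue condition numbers and eigenvector correlations from the single ring theorem, J. Phys. A 50 (2017), 105204.

[3] F. Beukers and G. Heckman, Monodromy for the hypergeometric function ${}_nF_{n-1}$, Invent. Math. 95 (1989), 325–354.

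[4] P. Bourgade and G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, Probab. Theory Relat. Fields 177 (2020), 397–464.

[5] P. Bousseyroux, A rank-two spherical transform for eigenvector and singular-vector overlaps, arXiv:2609.22334.

[6] Z. Burda, B. J. Spisak and P. Vivo, Eigenvector statistics of the product of Ginibre matrices, Phys. Rev. E 95 (2017), 022134.

[7] J. T. Chalker and B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, Phys. Rev. Lett. 81 (1998), 3367–3370.

[8] J.-P. Dedieu and M. Shub, On random and mean exponents for unitarily invariant probability measures on $\mathrm{GL}_n(\mathbb C)$, Astérisque 287 (2003), 1–18.

[9] G. Dubach, On eigenvector statistics in the spherical and truncated unitary ensembles, Electron. J. Probab. 26 (2021); arXiv:1908.06713.

[10] G. Dubach, Explicit formulas concerning eigenvectors of weakly non-unitary matrices, Electron. Commun. Probab. 28 (2023); arXiv:2111.12517.

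[11] Y.-P. Förster, M. Kieburg and H. Kösters, Polynomial ensembles and Pólya frequency functions, J. Theoret. Probab. 34 (2021); arXiv:1710.08794.

[12] I. M. Gelfand and M. A. Naimark, Unitäre Darstellungen der klassischen Gruppen, Akademie-Verlag, Berlin, 1957.

[13] M. Kieburg and H. Kösters, Exact relation between singular value and eigenvalue statistics, Random Matrices Theory Appl. 5 (2016), 1650015; arXiv:1601.02586.

[14] K. Löwner, Über monotone Matrixfunktionen, Math. Z. 38 (1934), 177–216.

[15] K. Noda, Determinantal structure of the conditional expectation of the overlaps for the induced Ginibre unitary ensemble, arXiv:2310.15362.

[16] K. Noda, Determinantal structure of the overlaps for induced spherical unitary ensemble, arXiv:2312.12690.

[17] M. A. Nowak and W. Tarnowski, Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach, J. High Energy Phys. (2018), 152.
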